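# On order-optimal coarse spaces for nonexpansive smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, the smallest iteration count $\sum_k\|T^k\|$ of a stationary two-level method with iteration matrix $T$ and a coarse space of dimension $m$. The smoother $G$ is any real matrix of norm at most one in an inner-product norm. If prolongation and restriction are both free, the answer is $1/\psi_m$, where $\psi_m$ is the minimum over $|z|=1$ of the $(m+1)$st smallest singular value of $zI-G$. For symmetric positive definite systems in the energy norm, Galerkin corrections lose at most a logarithmic factor, provided that the smoother damps an $m$-dimensional subspace by a fixed factor. This logarithm cannot be removed. For an advection–diffusion problem with $n$ unknowns, fixed cell Péclet number, damped Jacobi smoothing and $\sqrt n\ll m\ll n$, the optimal count with free restriction is of order $(n/m)^{2/3}$. Every spectral coarse space gives a count of order at least $n/m$.

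## 1 Introduction

This paper asks how fast a two-level iteration can converge when only the smoother and the dimension of the coarse space are prescribed. For an invertible $A\in\mathbb R^{n\times n}$, one iteration for $Au=f$ reads

$$
\begin{aligned}
u^{k+1/2}&=u^k+M^{-1}(f-Au^k), &&\text{(smoothing step)}\\
u^{k+1}&=u^{k+1/2}+P(RAP)^{-1}R(f-Au^{k+1/2}). &&\text{(coarse correction)}
\end{aligned}
$$

Here $P,R^\top\in\mathbb R^{n\times m}$, $1\le m<n$, and $RAP$ is invertible. The coarse space $V_c$ is the range of $P$, and the correction is called *Galerkin* if $R=P^\top$. The error is propagated by

$$
T=(I-\Pi)G,\qquad G=I-M^{-1}A,\qquad \Pi=P(RAP)^{-1}RA .
$$

The available optimality theory mainly concerns the norm of one iteration. For symmetric positive definite $A$, the slowest modes of the symmetrized smoother minimize $\|T\|_A$ [1, 12]. They also minimize the spectral radius of the symmetrized cycle [4]. For nonsymmetric problems, Krzysik et al. [7] proved that *spectral coarse spaces*, spanned by the slowest eigenvectors of $G$, are optimal in norms built from these eigenvectors. Nabben and Rooch [9] studied optimal transfer operators in general inner products.

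Ciaramella and Vanzan [3] showed that the picture changes over many iterations. For $m=1$ they proved that mixing the two slowest eigenvectors can lower the spectral radius $\rho(T)$, for instance when the two eigenvalues have opposite signs. For larger $m$ they found substantial gains numerically, by minimizing a norm of $T^{10}$. They asked which coarse space minimizes $\rho(T)$.

For nonnormal $T$, a small spectral radius may become visible only after a long or large transient. We therefore measure convergence by

$$
\tau(T):=\sum_{k\ge0}\|T^k\| .
$$

If $\rho(T)<1$, then $\tau(T)\ge 1/(1-\rho(T))$, with equality for normal $T$. If the powers of $T$ are bounded by a fixed constant, $\tau(T)$ is comparable to the number of iterations needed to halve every error. Our question is: **given $G$ and $m$, how small can $\tau(T)$ be, and which coarse spaces achieve this?**

We assume throughout that the norm comes from an inner product on $\mathbb R^n$ and that $\|G\|\le1$. No symmetry or diagonalizability of $G$ is needed. Let $s_1\le\dots\le s_n$ denote singular values in this inner product, in *increasing* order, and define

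$$
\psi_m:=\min_{|z|=1}s_{m+1}(zI-G)\in[0,2].
$$

In Section 2 we prove that always $\tau(T)\ge1/\psi_m$. We also construct real $P$ and $R$, of the same rank $m$, with

$$
\|T^k\|\le2(1-c\psi_m)^k\qquad(k\ge0),
$$

where $c>0$ is an absolute constant.

For normal $G$, the number $\psi_m$ is the radius of the smallest disc centered on the unit circle that contains $m+1$ eigenvalues. To reach the factor $1-\delta$, a spectral coarse space needs one vector for each eigenvalue with $|\lambda|>1-\delta$. To reach $1-c\delta$, our construction needs only as many vectors as there are eigenvalues in the fullest such disc of radius $\delta$. Slow modes with different phases can therefore share coarse vectors. The opposite signs in [3] are the case of two phases.

Section 3 treats Galerkin corrections for symmetric positive definite $A$ in the energy norm. If $s_m(G)$ stays away from one, they lose at most a factor of order $\log(4/\psi_m)$. This loss can occur even for $\rho(T)$. Section 4 applies the result with free restriction to the model problem of [3] at fixed cell Péclet number.

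These results determine optimal orders, not the exact minimizer of $\tau(T)$ or $\rho(T)$. The constants are far from optimized and the transfer operators are dense, so the construction is a benchmark rather than a practical setup algorithm.

Several tools are borrowed. Without a coarse space, our upper bound is a discrete form, with worse constants, of Wei's Gearhart–Prüss theorem [11]; see also [6]. Inequality (7) below is a quantitative Hautus test [5]. We pass from it to the time domain with a cutoff, as in [2, 8, 11], and then modify the norm in the spirit of hypocoercivity [10]. Parallel transport of bases and perturbation determinants are also standard. The new steps are to merge the near-kernels of all the matrices $zI-G$ into $m$ functionals with dimension-free bounds, and to balance these functionals for a Galerkin correction.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

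## 2 A resolvent approach

We work in an orthonormal basis, so that the norm is Euclidean. Since $RA$ is arbitrary, $\Pi$ can be any real projection of rank $m$. The letter $z$ always denotes a complex number of modulus one, and $x$ ranges over $\mathbb C^n$.

Assume that $\psi:=\psi_m>0$, and set $N=\lceil8\pi/\psi\rceil\ge13$. A *frame* is a $2\pi$-periodic function $E:\mathbb R\to\mathbb C^{n\times m}$, with Lipschitz constant at most $4N$, such that $E(-\theta)=\overline{E(\theta)}$, $\|E(\theta)\|\le1$, and

$$
\tfrac34\|x\|\le\|E(\theta)^*x\|+\frac2\psi\|(e^{i\theta}I-G)x\|\qquad\text{for all }\theta,x.\tag{1}
$$

We do not assume a gap between the singular values $s_m$ and $s_{m+1}$, so the singular vectors themselves may jump as $\theta$ varies.

**Lemma 1 (Existence of a frame).** *There is a frame with Lipschitz constant at most $N$.*

*Proof.* Let $z_j=e^{i\pi j/N}$ for $0\le j\le N$. Let the columns of $E_j$ be orthonormal right singular vectors of $z_jI-G$ for its $m$ smallest singular values, chosen real for $j=0,N$. Then

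$$
\|x-E_jE_j^*x\|\le\psi^{-1}\|(z_jI-G)x\|.\tag{2}
$$

Using polar decompositions, multiply $E_1,\dots,E_N$ successively on the right by unitary matrices, so that each $S_j:=E_j^*E_{j+1}$ is Hermitian positive semidefinite. This preserves (2). Afterwards $E_Ne^{i\Theta}$ is real for some Hermitian $\Theta$ with $\|\Theta\|\le\pi$. For $\theta=(j+t)\pi/N$ with $0\le j<N$ and $t\in[0,1]$, define

$$
E(\theta)=\big((1-t)E_j+tE_{j+1}\big)e^{i\theta\Theta/\pi}.
$$

Then $\|E\|\le1$, and the Lipschitz constant is at most $2N/\pi+1\le N$. Since $E(0)$ and $E(\pi)$ are real, $E$ extends continuously by conjugation and periodicity. Since $G$ is real, it suffices to check (1) on $[0,\pi]$.

Put $a=E_j^*x$, $b=E_{j+1}^*x$ and $\epsilon=\psi^{-1}\|(e^{i\theta}I-G)x\|+\|x\|/8$. By (2) and $\pi/N\le\psi/8$, both $\|x-E_ja\|$ and $\|x-E_{j+1}b\|$ are at most $\epsilon$. Hence $\|b-S_ja\|\le\epsilon$ and $\|a-S_jb\|\le\epsilon$, so

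$$
\|a-b\|\le\|(I+S_j)(a-b)\|\le2\epsilon .
$$

Thus $(1-t)a+tb$ is within $\epsilon$ of $a$ or of $b$, and each of these has norm at least $\|x\|-\epsilon$. It follows that $\|E(\theta)^*x\|\ge\|x\|-2\epsilon$, which is (1). ∎

We now remove the dependence on $\theta$, by approximating a frame with a polynomial and evaluating this polynomial at $G$. For even $q$, let $J(t)=\sum_{|k|\le q}J_ke^{ikt}$ be the Jackson kernel, that is, the multiple of $\big(\sin((q+2)t/4)/\sin(t/2)\big)^4$ with $J_0=1$. It is even and satisfies

$$
0\le J(t)\lesssim q(1+q|t|)^{-4}\qquad(|t|\le\pi).\tag{3}
$$

Fix $q$ as a sufficiently large absolute multiple of $N$, so that $\frac{4N}{2\pi}\int_{-\pi}^\pi|t|J(t)\,dt\le\frac14$. Set $d=2q$. Then $4/\psi\le d\lesssim1/\psi$. For any frame $E$, define

$$
\phi_\theta(w)=w^q\sum_{|k|\le q}J_k(we^{-i\theta})^k,\qquad
B(w)=\sum_{k=0}^dB_kw^k:=\frac1{2\pi}\int_{-\pi}^{\pi}E(\theta)^*\phi_\theta(w)\,d\theta,
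$$

$$
C:=\sum_{k=0}^dB_kG^k .
$$

By the symmetry of $E$, the $m\times n$ matrices $B_k$ and $C$ are real. Since $\phi_\theta(e^{is})=e^{iqs}J(s-\theta)$, we have $\|B(z)\|\le1$ and $\|B(e^{is})-e^{iqs}E(s)^*\|\le\frac14$. So (1) gives

$$
\|x\|\le2\|B(z)x\|+d\|(zI-G)x\|.\tag{4}
$$

For fixed $z$, write $\Delta f(w)=(f(z)-f(w))/(z-w)$. Norms of functions are taken on the unit circle with normalized measure. If $f$ is a scalar or vector polynomial of degree at most $p$, Bernstein's inequality gives $\|\Delta f(ze^{it})\|\le\min\{p,\pi/|t|\}\,\|f\|_{L^\infty}$ for $|t|\le\pi$. Integrating the square, we get

$$
\|\Delta f\|_{L^2}\le\sqrt{2p}\,\|f\|_{L^\infty}.\tag{5}
$$

Let $Q=(\Delta B)(G)$, again with the powers of $G$ on the right. Then $B(z)-C=Q(zI-G)$.

**Lemma 2 (Properties of $C$).** *For every frame, $\|Q\|\le\sqrt2\,d$. Moreover, for all $x$, $z$ and $K\ge1$,*

$$
\sum_{k=0}^{K-1}\|CG^kx\|^2\le(K+d)\|x\|^2,\tag{6}
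$$

$$
\|x\|\le2\|Cx\|+4d\|(zI-G)x\|.\tag{7}
$$

*Proof.* For a unit vector $a\in\mathbb C^m$, let $f_0,\dots,f_{d-1}$ be the coefficients of $\Delta(a^*B)$. By the Cauchy–Schwarz inequality and (5),

$$
\|a^*Q\|\le\sum_j\|f_j\|\le\sqrt d\,\sqrt{2d}.
$$

This bounds $Q$, and (7) follows from (4) because $2\sqrt2+1\le4$.

For (6), let $y_j=G^jx$ for $0\le j<K+d$, and $y_j=0$ for all other integers $j$. The sequence $w_k=\sum_jB_jy_{k+j}$ satisfies $\sum_kw_kz^{-k}=B(z)\sum_jy_jz^{-j}$. By Parseval's identity,

$$
\sum_k\|w_k\|^2\le\sum_j\|y_j\|^2\le(K+d)\|x\|^2 .
$$

Finally, $w_k=CG^kx$ for $0\le k<K$. ∎

The next lemma turns these two inequalities into a contraction estimate.

**Lemma 3 (A modified norm).** *Let $G$ and $C$ be any real matrices such that $\|G\|\le1$ and (6), (7) hold for some integer $d\ge1$. Then there is a real symmetric $X$ with $\frac14I\preceq X\preceq I$ and*

$$
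\|Gx\|_X\le\Big(1-\frac1{2496\,d}\Big)\|x\|_X\qquad\text{for all }x\in\ker C .
$$

*Proof.* Let $K=26d$. Put $h_k=\sin(\pi k/K)$ and $y_k=h_kG^kx$ for $0\le k\le K$, and $y_k=0$ otherwise. Then $y_{k+1}-Gy_k=(h_{k+1}-h_k)G^{k+1}x$ for $0\le k<K$, and

$$
\sum_{k=0}^Kh_k^2=\frac K2,\qquad\sum_{k=0}^{K-1}(h_{k+1}-h_k)^2\le\frac{\pi^2}{2K}.
$$

Apply (7) to $\sum_ky_kz^{-k}$ and take $L^2$ norms in $z$. Since $\|G^kx\|$ is nonincreasing, we obtain

$$
\sqrt{K/2}\,\|G^Kx\|\le2\Big(\sum_{k=0}^{K-1}\|CG^kx\|^2\Big)^{1/2}+\frac{4\pi d}{\sqrt{2K}}\|x\| .
$$

As $4\pi d/K\le\frac12$, this implies

$$
\|G^Kx\|^2\le\frac{16}K\sum_{k=0}^{K-1}\|CG^kx\|^2+\frac12\|x\|^2 .
$$

Define $Y_k=(G^k)^\top\big(I-G^\top G+\frac{16}KC^\top C\big)G^k\succeq0$. The last inequality and (6) give $\frac12I\preceq\sum_{k=0}^{K-1}Y_k\preceq18I$. Hence

$$
X:=I-\frac1{24}\sum_{k=0}^{K-1}\Big(1-\frac{k+1}K\Big)Y_k
$$

lies between $\frac14I$ and $I$. Since $G^\top Y_kG=Y_{k+1}$,

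$$
X-G^\top XG=I-G^\top G-\frac{Y_0}{24}+\frac1{24K}\sum_{k=0}^{K-1}Y_k\;\succeq\;\frac1{48K}I-\frac2{3K}C^\top C .
$$

For $x\in\ker C$ we conclude that $\|Gx\|_X^2\le(1-\frac1{48K})\|x\|_X^2$. The claim follows because $96K=2496\,d$. ∎

**Theorem 1 (Optimal rate).** *There is an absolute constant $c>0$ with the following property. Let $A$ be invertible, let $\|G\|\le1$ in an inner-product norm, and let $1\le m<n$.*

*(A) For all $P$ and $R$, $\tau(T)\ge1/\psi_m$. In particular, if $\|T^k\|\le\Gamma r^k$ for all $k\ge0$, with $0\le r<1$, then $r\ge1-\Gamma\psi_m$.*

*(B) There are real $P$ and $R$ such that $\|T^k\|\le2(1-c\psi_m)^k$ for all $k\ge0$. In particular, $\rho(T)\le1-c\psi_m$.*

*Consequently, with $1/0=\infty$,*

$$
\frac1{\psi_m}\le\inf_{P,R}\tau(T)\le\frac2{c\,\psi_m}.
$$

*Proof.* Case (A). If $\tau(T)<\infty$, the Neumann series gives $\|(zI-T)^{-1}\|\le\tau(T)$. The matrices $T$ and $G$ agree on $\ker(\Pi G)$, which has codimension at most $m$. On this subspace, $\|(zI-G)x\|\ge\|x\|/\tau(T)$. The min–max principle gives $s_{m+1}(zI-G)\ge1/\tau(T)$ for every $z$.

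Case (B). If $\psi_m=0$, any orthogonal projection will do. Otherwise take $C$ and $X$ from Lemmas 1–3. Choose an $m$-dimensional space

$$
V_c\supseteq\operatorname{range}(GX^{-1}C^\top),
$$

a basis $P$ of $V_c$, and $R=P^\top XA^{-1}$. Then $\Pi$ is the $X$-orthogonal projection onto $V_c$.

Every $x$ splits $X$-orthogonally as $x_0+x_1$, with $x_0\in\ker C$ and $x_1\in\operatorname{range}(X^{-1}C^\top)$. Since $Tx_1=0$,

$$
\|Tx\|_X\le\|Gx_0\|_X\le\Big(1-\frac1{2496\,d}\Big)\|x\|_X .
$$

It remains to use $\frac14I\preceq X\preceq I$ and $d\lesssim1/\psi_m$. ∎

The resulting coarse correction is orthogonal in a norm that differs from the given one by at most a factor of two. Part (A) also shows the price of a smaller spectral radius: a rate $r$ with $1-r\ge\Lambda\psi_m$ forces a transient constant $\Gamma\ge\Lambda$.

## 3 Enforcing the Galerkin condition

Let $A$ be symmetric positive definite, and let the norm be the energy norm. In an $A$-orthonormal basis, the Galerkin projections are exactly the orthogonal projections of rank $m$. We can therefore no longer adapt the projection to $X$. Instead, we perturb fast modes of $G$ by a small multiple of $C^\top$. The admissible size of this perturbation is governed by a resolvent bound, which we prove first.

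For $|z|=1$ and $t>0$, set

$$
L=I-\bar zG,\quad W_t=(tI+L)^{-1},\quad D=(I-G^\top G)^{1/2},\quad D_*=(I-GG^\top)^{1/2}.
$$

Then $W_t=\sum_{k\ge0}(1+t)^{-k-1}\bar z^kG^k$, so $\|W_t\|\le1/t$. Expanding $\|y-Ly\|^2$ and $\|y-L^*y\|^2$ shows that

$$
2\operatorname{Re}\langle Ly,y\rangle=\|Dy\|^2+\|Ly\|^2=\|D_*y\|^2+\|L^*y\|^2.\tag{8}
$$

Hence, for both $y=W_tu$ and $y=W_t^*u$,

$$
\operatorname{Re}\langle W_tu,u\rangle=t\|y\|^2+\operatorname{Re}\langle Ly,y\rangle\ge t\|y\|^2+\tfrac12\|Dy\|^2.\tag{9}
$$

The sum $\sum_k\|D_*(G^\top)^kx\|^2$ telescopes and is at most $\|x\|^2$. By the Cauchy–Schwarz inequality, every scalar power series $f$ with summable coefficients therefore satisfies

$$
\|f(G)D_*\|\le\|f\|_{L^2}.\tag{10}
$$

**Lemma 4 (A balanced frame).** *There is a frame $E$ for which $v(\theta):=D_*\phi_\theta(G)^*E(\theta)$ satisfies*

$$
\Big\|\int_{\mathcal I}v(\theta)\,d\theta\Big\|\lesssim|\mathcal I|^{1/2}
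$$

*on every interval $\mathcal I$ of length at most $2\pi$.*

*Proof.* Let $E_\circ$ be the frame of Lemma 1, and let $v_\circ$ be the corresponding function. By (3) and (10), $\|v_\circ\|\lesssim\sqrt d$. We shall take $E=E_\circ O$ with $O(\theta)$ unitary, so that $v=v_\circ O$. The claim is then immediate for $|\mathcal I|\le1/d$.

Divide $[0,\pi]$ into $\nu=2^{p+1}+1$ equal cells, with $p$ chosen so that $N\le\nu\le3N$. The integral of $\|v_\circ\|$ over a cell is $\lesssim d^{-1/2}$. Across one cell, any two unitary matrices can be joined by a unitary path with Lipschitz constant at most $\nu$.

We organize the inner $\nu-2$ cells as a block of level $p$. A block of level $j+1$ consists of two blocks of level $j$ with one separating cell between them, and a block of level $0$ is a single cell. Start with $O=I$ on all blocks of level $0$.

Suppose that $O$ is defined on the two halves of a block, and let $Z_1,Z_2$ be the integrals of $v_\circ O$ over them. By polar decomposition, there is a unitary $V$ such that $Z_1^*Z_2V$ is skew-Hermitian. The cross terms in $(Z_1+Z_2V)^*(Z_1+Z_2V)$ cancel, so

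$$
\|Z_1+Z_2V\|^2\le\|Z_1\|^2+\|Z_2\|^2 .
$$

Replace $O$ by $OV$ on the second half, and join the two halves across the separating cell. This leaves the norms of the integrals over smaller blocks unchanged. If $\alpha_j$ is the largest such norm at level $j$, then $\alpha_{j+1}-\sqrt2\,\alpha_j\lesssim d^{-1/2}$. Hence $\alpha_j\lesssim2^{j/2}d^{-1/2}$.

Use the two outer cells to reach $O(0)=O(\pi)=I$, and extend $O$ by conjugation and periodicity. Then $E=E_\circ O$ is a frame, since $N+\nu\le4N$ and (1) is unaffected.

An interval $\mathcal I\subseteq[0,\pi]$ contains at most two maximal blocks of each level, and only levels with $2^j\le\nu|\mathcal I|$ occur. The rest of $\mathcal I$ consists of one cell between consecutive maximal blocks and a bounded number of whole or partial cells at the ends. Summing the geometric series bounds the integral by a multiple of $|\mathcal I|^{1/2}+d^{-1/2}$. This proves the claim on $[0,\pi]$. A general interval splits into at most three pieces, which reduce to this case by periodicity and $v(-\theta)=\overline{v(\theta)}$. ∎

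**Lemma 5 (Resolvent bound).** *If $C$ is built from the frame of Lemma 4, then $\|CW_{1/d}C^\top\|\lesssim d\log d$ for all $|z|=1$.*

*Proof.* We first show that $\|QD_*\|\lesssim\sqrt d$. Write $z=e^{i\theta_0}$, $\zeta=e^{i\theta}$ and $s=|\theta-\theta_0|$. We have

$$
QD_*=\frac1{2\pi}\int_{s\le\pi}E(\theta)^*(\Delta\phi_\theta)(G)D_*\,d\theta .
$$

By (3), (5) and (10), the integrand has norm $\lesssim d^{3/2}$. So the range $s\le1/d$ contributes $\lesssim\sqrt d$.

For $s>1/d$, put $f_j(w)=(w-\zeta)^j\phi_\theta(w)$. Using the identity $\Delta f_{j+1}=(z-\zeta)\Delta f_j+f_j$ twice gives

$$
\Delta\phi_\theta=-\frac{\phi_\theta}{z-\zeta}+\frac{\Delta f_2-f_1}{(z-\zeta)^2}.
$$

By (3), $\|f_1\|_{L^2}\lesssim d^{-1/2}$ and $\|f_2\|_{L^\infty}\lesssim d^{-1}$. By (5) and (10), the second term therefore contributes $\lesssim d^{-1/2}\int_{1/d}^\pi s^{-2}ds\le\sqrt d$. The first term contributes

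$$
-\frac1{2\pi}\int_{1/d<s\le\pi}\frac{v(\theta)^*}{z-e^{i\theta}}\,d\theta .
$$

Integrate by parts on each side of $\theta_0$ and use Lemma 4. The norm of this integral is $\lesssim\sqrt d+\int_{1/d}^\pi s^{-3/2}ds\lesssim\sqrt d$, as required.

Next we show that, for all $t\ge1/d$,

$$
\|CW_t\|^2\le2d/t,\qquad\|CW_tD_*\|\lesssim\sqrt d.\tag{11}
$$

The Cauchy–Schwarz inequality, summation by parts and (6) give the first bound:

$$
\|CW_tx\|^2\le\frac1t\sum_{k\ge0}\frac{\|CG^kx\|^2}{(1+t)^{k+1}}\le\sum_{K\ge1}\frac{K+d}{(1+t)^{K+1}}\|x\|^2\le\frac1t\Big(\frac1t+d\Big)\|x\|^2 .
$$

For the second, $C=B(z)-zQL$ and $LW_t=I-tW_t$ give

$$
CW_tD_*=\big(B(z)+ztQ\big)W_tD_*-zQD_* .
$$

By (10), $\|W_tD_*\|\le t^{-1/2}$. Together with the bounds on $Q$ and $QD_*$, this proves the claim for $t=1/d$ and all $z$. For larger $t$, apply the maximum principle to $w\mapsto C(wI-G)^{-1}D_*$ on $|w|\ge1+1/d$.

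Finally, let $u=C^\top a$ with $\|a\|=1$, and let $y=W_t^*u$ with $t\ge1/d$. By (6), $\|u\|^2\le d+1$. Also, $\|L^*y\|=\|u-ty\|\le2\|u\|$. Thus (8), (9) and (11) give

$$
t\|W_tu\|^2\le\operatorname{Re}\langle W_tu,u\rangle=t\|y\|^2+\tfrac12\|D_*y\|^2+\tfrac12\|L^*y\|^2\lesssim d .
$$

So $\|W_tC^\top\|\lesssim\sqrt{d/t}$. Since $\partial_tW_t=-W_t^2$, we conclude that

$$
\|CW_{1/d}C^\top\|\le\|C\|^2+\int_{1/d}^1\|CW_t\|\,\|W_tC^\top\|\,dt\lesssim d\log d.\qquad∎
$$

**Theorem 2 (Galerkin corrections).** *There is an absolute constant $c>0$ such that the following holds.*

*(A) Let $A$ be symmetric positive definite, let $\|G\|_A\le1$, and take singular values in the energy inner product. Assume that $\psi_m>0$ and $\eta:=1-s_m(G)^2>0$. Then there is a real $P$ such that, with $R=P^\top$,*

$$
\|T^k\|_A\le2\Big(1-\frac{c\,\eta\,\psi_m}{\log(4/\psi_m)}\Big)^k\qquad(k\ge0).
$$

*(B) For every $\ell\ge2$ there is a real normal smoother of size $n=2\ell$, for $A=I$, with $\|G\|=1$ and the following property. For all $1\le m\le\ell/2$ we have $\eta=1$ and $\psi_m\asymp m/\ell$, and every Galerkin correction of rank $m$ satisfies*

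$$
1-\rho(T)\lesssim\frac{\psi_m}{\log(4/\psi_m)}.
$$

*Proof.* Case (A). Take $C$ from Lemma 5 and write $W=W_{1/d}$. Choose a number $H\asymp d\log d$ with $H\ge4(d+1)$ and $H\ge\|CWC^\top\|$ for all $z$. Let the columns of $F$ be real orthonormal right singular vectors of $G$ for its $m$ smallest singular values. Then $\|F^\top y\|\le\|Dy\|/\sqrt\eta$ for all $y$. Define

$$
P=F+H^{-1/2}C^\top .
$$

Since $\|C\|^2\le d+1$, the singular values of $P$ lie in $[\frac12,\frac32]$. Let $\Pi$ be the orthogonal projection onto its range.

Applying (9) to $u=C^\top a$ gives

$$
\|WC^\top\|\le\sqrt{dH},\qquad\|CW\|\le\sqrt{dH},\qquad\|CWF\|=\|F^\top W^*C^\top\|\le\sqrt{2H/\eta}.
$$

For $u=Fa$ with $\|a\|=1$ and $y=Wu$, it gives $\|y\|^2/d\le\|Dy\|/\sqrt\eta-\frac12\|Dy\|^2\le1/(2\eta)$. Altogether,

$$
\|W\|+\|CW\|\lesssim H,\qquad\|WP\|+\|CWP\|\lesssim\sqrt{H/\eta}.\tag{12}
$$

Let $x$ be a unit vector, let $r=(zI-T)x$, and suppose that $\epsilon:=\|r\|\le1$. Write $\Pi Gx=Pa$. Then

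$$
\|Dx\|^2+\|Pa\|^2=1-\|Tx\|^2\le2\epsilon,
$$

so $\|a\|\lesssim\sqrt\epsilon$. Since $P^\top T=0$, we have $zP^\top x=P^\top r$. Therefore

$$
\|Cx\|\le\sqrt H\big(\|P^\top x\|+\|F^\top x\|\big)\lesssim\sqrt{\epsilon H/\eta}.
$$

Set $w=WLx=\bar zW(r-Pa)$. Then $x-w=Wx/d$, and hence $L(x-w)=w/d$. Applying (7) to $x-w$ and then using (12), we get

$$
1\le2\|Cx\|+2\|Cw\|+5\|w\|\lesssim\sqrt{\epsilon H/\eta}+\epsilon H .
$$

Thus $\|(zI-T)x\|\gtrsim(\eta/H)\|x\|$ for all $x$ and $z$. Since $\|T\|\le1$, Lemma 3 applies with $T$ in place of $G$, the zero matrix in place of $C$, and an integer of order $H/\eta$ in place of $d$. The claim follows from $H\asymp\psi_m^{-1}\log(4/\psi_m)$.

Case (B). Let $U$ be a real orthogonal matrix with eigenvalues

$$
\lambda_j=ie^{i\alpha_j},\qquad\alpha_j=\pi(j-\tfrac12)/\ell,\qquad1\le j\le\ell .
$$

They are equally spaced on the left half of the unit circle. Let $G=\operatorname{diag}(U,0)\in\mathbb R^{2\ell\times2\ell}$ and $M=(I-G)^{-1}$. Then $\eta=1$, and $\psi_m\asymp m/\ell$ by the description of $\psi_m$ for normal matrices.

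We may assume that $P$ has orthonormal columns and that $\delta:=1-\rho(T)>0$. Let $P_1$ be the upper half of $P$. The eigenvalues $\mu_1,\dots,\mu_\ell$ of the contraction $T_1=(I-P_1P_1^\top)U$ are eigenvalues of $T$. For $z=e^{i\theta}$ with $|\theta|\le\pi/2$, consider

$$
\chi(z):=\prod_j\frac{z-\mu_j}{z-\lambda_j}=\det\big(I+P_1^\top U(zI-U)^{-1}P_1\big).
$$

The Hermitian part of this $m\times m$ matrix is $I-\frac12P_1^\top P_1\succ0$. Its eigenvalues thus lie in the right half-plane, and $\chi$ has a continuous argument with values in $[-m\pi/2,m\pi/2]$. On the other hand,

$$
\frac{d}{d\theta}\arg\chi(e^{i\theta})=\frac12\sum_j\frac{1-|\mu_j|^2}{|e^{i\theta}-\mu_j|^2}.
$$

Put $r_j=|i-\mu_j|\le2$. For $\theta\in[\pi/2-r_j,\pi/2]$, the $j$th summand is at least $\delta/(4r_j^2)$. Integration gives

$$
\sum_j1/r_j\le8\pi m/\delta .
$$

Now let $t=m/\ell$ and $\zeta=(1+t)i$, so that $|\zeta-\mu_j|\ge r_j$. The matrix $(\zeta I-U)^{-1}-(\zeta I-T_1)^{-1}$ has rank at most $m$ and norm at most $2/t$. Taking its trace, we find

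$$
\Big|\sum_j\frac1{\zeta-\lambda_j}\Big|\le\frac{8\pi m}\delta+2\ell .
$$

The left side is at least

$$
\operatorname{Im}\sum_j\frac1{1+t-e^{i\alpha_j}}=\sum_j\frac{\sin\alpha_j}{|1+t-e^{i\alpha_j}|^2}.
$$

All terms are positive, and those with $t\le\alpha_j\le\pi/2$ are $\gtrsim1/\alpha_j$. If $\ell/m$ exceeds a large absolute constant, the sum is therefore $\gtrsim\ell\log(\ell/m)$ and absorbs the term $2\ell$. This gives $\delta\lesssim m/(\ell\log(\ell/m))$. For bounded $\ell/m$, the claim follows from $\delta\le1$. ∎

Notice that the factor $\eta$ cannot be dropped from (A). Let $A=I\in\mathbb R^{2\times2}$, and let $G$ be the rotation by a small angle $\epsilon$. Then $\psi_1\asymp\epsilon$, but every Galerkin correction of rank one gives $\rho(T)=\cos\epsilon$.

Nor does (A) extend to nonsymmetric $A$ in the Euclidean norm. Let $A=I-S$, where $S$ is the antiperiodic shift on $\mathbb R^n$, and let $G=I-A/2$. This is upwind advection with damped Jacobi smoothing. The eigenvalues of the normal contraction $G$ are equally spaced on a circle of radius $\frac12$. For $m<n/2$ we have $\psi_m\gtrsim m/n$ and $\eta\gtrsim1$.

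Here $A^{-1}=\frac12(I+\Sigma)$, where $\Sigma$ is skew-symmetric with eigenvalues $i\cot\frac{(2j-1)\pi}{2n}$. Let $R=P^\top$, and let $Z$ be an orthonormal basis of $V_c^\perp$. Then $I-\Pi=A^{-1}Z(Z^\top A^{-1}Z)^{-1}Z^\top$, so $T$ has the same nonzero eigenvalues as $I-(I+Z^\top\Sigma Z)^{-1}$. Cauchy interlacing gives

$$
\rho(T)\ge\cos\frac{(2m+1)\pi}{2n}.
$$

Every Galerkin correction thus has $\tau(T)\gtrsim(n/m)^2$, whereas Theorem 1 achieves $\tau(T)\lesssim n/m$.

## 4 Comparing with spectral coarse spaces

We return to the model problem of [3],

$$
-\Delta u+b\,(\partial_xu+\partial_yu)=f\ \text{ in }(0,1)^2,\qquad u=0\ \text{ on the boundary}.
$$

We use central differences on a grid with $n=\ell^2$ interior points and mesh size $h=1/(\ell+1)$. The cell Péclet number $\beta=bh/2\in(0,1]$ is kept fixed. The smoother is the Jacobi method with damping $\frac12$.

Then $G$ is the restriction to the grid of convolution with the probability weights

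$$
p_0=\tfrac12,\qquad p_{\pm e_1}=p_{\pm e_2}=\tfrac{1\pm\beta}8 .
$$

Hence $\|G\|\le1$ in the Euclidean norm, which we use below. In this section, implied constants may depend on $\beta$.

**Theorem 3 (A change of exponent).** *For every $\beta\in(0,1]$ there is $c_\beta>0$ such that the following holds for $8\ell\le m\le c_\beta n$.*

*(A) The infimum of $\tau(T)$ over all $P$ and $R$ is $\asymp(n/m)^{2/3}$.*

*(B) If $V_c$ is invariant under $G$, in particular if it is a spectral coarse space, then $\tau(T)\gtrsim n/m$ for every $R$.*

*(C) For all $P$ and $R$, $1-\|T\|\lesssim m/n$.*

*Proof.* The symbol $g(\xi)=\sum_ap_ae^{-ia\cdot\xi}$, $\xi\in[-\pi,\pi]^2$, satisfies

$$
1-|g(\xi)|^2=\sum_{a,a'}p_ap_{a'}\big(1-\cos((a-a')\cdot\xi)\big)\asymp|\xi|^2,\qquad
\operatorname{Im}g(\xi)=-\frac\beta4(\sin\xi_1+\sin\xi_2).
$$

Case (A). The periodic version $G_{\rm per}$ of $G$ is normal, with eigenvalues $g(\xi)$ for $\xi\in\frac{2\pi}\ell\mathbb Z^2\cap(-\pi,\pi]^2$. Let $1/\ell\le\delta\le\delta_0$, with $\delta_0$ small.

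If $|z-g(\xi)|\le\delta$, then $|\xi|\lesssim\sqrt\delta$. For each $\xi_2$, the formula for $\operatorname{Im}g$ then confines $\xi_1$ to an interval of length $\lesssim\delta$. So every disc of radius $\delta$ centered on the unit circle contains $\lesssim n\delta^{3/2}$ eigenvalues. Conversely, $|1-g(\xi)|\lesssim|\xi|^2+|\xi_1+\xi_2|$, so the disc centered at $1$ contains $\gtrsim n\delta^{3/2}$ eigenvalues. For small enough $c_\beta$ it follows that

$$
\psi_j(G_{\rm per})\asymp(j/n)^{2/3}\qquad(4\ell\le j\le2c_\beta n).
$$

Since $G-G_{\rm per}$ has rank at most $4\ell$, we have

$$
\psi_{m-4\ell}(G_{\rm per})\le\psi_m(G)\le\psi_{m+4\ell}(G_{\rm per}).
$$

Thus $\psi_m(G)\asymp(m/n)^{2/3}$, and Theorem 1 gives (A).

Cases (B) and (C). Consider the five-point Dirichlet Laplacian on the central subgrid with $\lfloor\ell/2\rfloor$ points per side. Let $\mathcal U$ be the span of its $m+1$ lowest eigenvectors, extended by zero. Their eigenvalues, for unit mesh size, are $\lesssim m/n$. So the Fourier transform on $\mathbb Z^2$ of any $x\in\mathcal U$ satisfies

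$$
\int|\xi|^2|\hat x|^2\lesssim\frac mn\int|\hat x|^2 .
$$

For $k\le\ell/8$, the support of $G^kx$ does not reach the boundary, so its transform is $g^k\hat x$. Since $1-|g|^{2k}\lesssim k|\xi|^2$,

$$
\|x\|^2-\|G^kx\|^2\lesssim\frac{km}n\|x\|^2\qquad(x\in\mathcal U).\tag{13}
$$

For each $k$, the space $\mathcal U$ contains a nonzero $x$ with $\Pi G^kx=0$. Taking $k=1$ gives $Tx=Gx$, and (C) follows from (13).

If $V_c$ is invariant, then $(I-\Pi)G\Pi=0$, so $T^k=(I-\Pi)G^k$ for $k\ge1$. Hence $T^kx=G^kx$ for the vector just chosen. Since $n/m\le\ell/8$, estimate (13) gives $\|T^k\|\ge\frac12$ for all $k$ up to a small multiple of $n/m$. This proves (B). ∎

Once the restriction is free, the gain over spectral coarse spaces on this problem is therefore unbounded: it is at least of order $(n/m)^{1/3}$. By (C), no estimate of the Euclidean norm of a single iteration can detect it. We do not know the optimal order for this nonsymmetric problem under the constraint $R=P^\top$.
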